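# Sharp Convergence Guarantees for EDiT: Optimal Rate, Critical Learning Rate, and the Price of Anomaly Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust synchronization is important when large models are trained with Local SGD. The EDiT method of Cheng et al. (2025) eliminates anomalous workers, weights the others by their pseudo gradient norms, and clips the result. However, its $O(\log T/\sqrt T)$ convergence theorem needs bounded gradients, shows no gain from additional workers, and overlooks the dependence of the weights on the noise. We prove a stronger theorem that accounts for this dependence, covers layer-wise synchronization and outer Nesterov momentum, and needs only a $p$-th noise moment, $1<p\le2$. With a simple guard on elimination, $N$ workers, $\tau$ local steps and $T$ rounds, the expected gradient norm decreases at the optimal rate $(N\tau T)^{-(p-1)/(3p-2)}$, without logarithmic factors. Some such change is necessary: the original anomaly test can stall training forever, so the published theorem is false as stated. We determine the order of the resulting error floor. We also find the largest safe inner learning rate, including its constant. At noise level $\sigma$ it is asymptotically $\sigma^{-1}(\ln 2/(N\tau))^{1/p}\ln N$.

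## 1 Introduction

Local SGD reduces communication by letting each worker take several steps between synchronizations (Stich, 2019; Douillard et al., 2023). Since each worker sees a small batch, a few bad samples can spoil its update. EDiT (Cheng et al., 2025) counters this with a *pseudo gradient penalty*, consisting of an anomaly test, exponential weights and clipping.

Theorem 1 of Cheng et al. treats inner and outer SGD in dimension $n$. It assumes gradient coordinates bounded by $G_\infty$, inner rates $\eta/\sqrt{t\tau+k+1}$ and outer rate $\nu$. Its bound on the smallest expected squared gradient norm has leading term

$$
LnG_\infty^2\eta\left(\frac{\tau\phi}{2\epsilon_0}+\frac{\nu\phi^2}{4\epsilon_0^2}\right)\frac{\ln T}{\sqrt{\tau T}}. \tag{1}
$$

Here $L$ is the smoothness constant, $\phi$ is the clipping threshold, and $\epsilon_0$ is the tiny constant in the denominator of the clip. This bound does not improve with $N$, worsens with $\tau$, and excludes the heavy tails that motivate the penalty. Its proof also treats the weights as independent of the gradients, and uses a lower bound of one on a clipping coefficient that is at most one.

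We replace this theorem by an analysis of the actual synchronization rule. Our contributions are the following.

- **Optimal rate.** We prove a dimension-free bound without bounded gradients or finite variance (Theorem 1). It gives guarded EDiT the optimal sample complexity, with linear speedup in both $N$ and $\tau$ (Corollary 1). Under the original schedule, the coefficient in (1) becomes $O(L\nu\eta\sigma^2/N)$ (Corollary 2).
- **Price of elimination.** If the original test rejects a small fraction $\rho$ of the workers, the worst-case floor on the gradient norm has order $\sigma(\rho/\tau)^{1-1/p}$. The lower bound refutes the published theorem (Theorem 2).
- **Critical learning rate.** Our condition on the inner rate admits every constant below $\ln2$. Above $\ln 2$, the exponential weights can drive a convex loss to infinity for every outer learning rate (Theorem 3).

## 2 Related Work

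Local SGD with uniform averaging is well studied under finite variance. Karimireddy et al. (2020) obtained linear speedup using separate inner and outer learning rates. Wang et al. (2020) analyzed outer momentum, and Khaled et al. (2025) studied outer optimizers for convex losses. These analyses use the linearity of averaging.

For heavy-tailed noise, Zhang et al. (2020) identified the exponent $(p-1)/(3p-2)$ for clipped SGD. Liu and Zhou (2025) obtained the sharp dependence on the problem parameters, extending the lower bound of Arjevani et al. (2023). Decentralized methods reach this exponent with linear speedup by normalizing tracked mini-batch gradients (Wang et al., 2026) or, up to logarithms, by clipping every gradient (Armacki et al., 2026). Lee et al. (2025) combined clipping with local updates.

The closest result is that of Yang et al. (2022). They obtain speedup in $\tau$ when every local step is clipped. When clipping is done once per round, their rate for $p<2$ is $(NT)^{-(p-1)/(3p-2)}\tau^{(2-p)/(3p-2)}$, which grows with $\tau$. Several of these works allow different losses on different workers. Like Cheng et al., we consider a common loss.

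Bias is known to obstruct convergence for fixed clipping (Koloskova et al., 2023) and quantile clipping (Shulgin and Richtárik, 2024). Our counterexamples use two-point noise, as in that literature and in Reddi et al. (2018). Our upper bound borrows the split between small and large gradients from Zhang et al. (2020), and a standard auxiliary sequence for momentum (see Wang et al., 2020).

None of these results covers EDiT, whose weights depend on the noise and are coupled across workers by their normalization. The analysis of these weights and of the anomaly test is the new part of this work.

## 3 Method

### 3.1 Overview

We minimize $f:\mathbb R^n\to\mathbb R$. A *worker* is one complete model replica, since sharding does not change the iterates. We take $\theta_0$ to be the deterministic starting point of the local phase. In round $t$, worker $i\in\{1,\dots,N\}$ computes

$$
\theta^{(i)}_{t,0}=\theta_t,\qquad
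\theta^{(i)}_{t,k+1}=\theta^{(i)}_{t,k}-\eta_{t,k}g^{(i)}_{t,k}\quad(0\le k<\tau),\qquad
\Delta^{(i)}_t=\theta_t-\theta^{(i)}_{t,\tau}.
$$

The rates $\eta_{t,k}>0$ are deterministic. The coordinates are partitioned into $B$ modules, which are synchronized separately.

### 3.2 Pseudo Gradient Penalty

Fix a round and a module. Write $\Delta_i$ for the corresponding block of $\Delta_t^{(i)}$, and let $G_i=\|\Delta_i\|$.

**Anomaly elimination.** Each worker keeps statistics $\mu,\hat\sigma$, started at fixed nonnegative values. After a fixed number of warmup rounds, it is eliminated whenever $G_i>\mu+\delta\hat\sigma$. If it is not eliminated, it updates

$$
\mu'=(1-\alpha)\mu+\alpha G_i,\qquad
\hat\sigma'^2=(1-\alpha)\hat\sigma^2+\alpha(G_i-\mu')^2. \tag{2}
$$

Here $\alpha\in(0,1)$ and $\delta>0$. Let $A$ be the set of workers that remain.

**Weighted averaging and clipping.** If $A\neq\emptyset$, set

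$$
Y=\frac{\sum_{i\in A}e^{-G_i/\lambda}\Delta_i}{\sum_{i\in A}e^{-G_i/\lambda}},\qquad
D=Y\min\left\{1,\frac{\phi\lambda}{\|Y\|+\epsilon_0\lambda}\right\}.
$$

The scale $\lambda>0$ is a unit of length in parameter space. Cheng et al. use $\lambda=1$ and $\phi=10$. We assume $0<\epsilon_0\le\phi-1$.

**Outer update.** With a buffer $b$ started at zero, the module is updated by

$$
b'=\beta b+D,\qquad \theta'=\theta-\nu(D+\beta b'),\qquad 0\le\beta<1.
$$

This is Nesterov momentum, and $\beta=0$ gives outer SGD. If $A=\emptyset$, the module is rolled back: $\theta$ and $b$ stay unchanged, and we put $D=0$.

### 3.3 Guarded EDiT

Let $\mathrm{med}$ be the $\lceil N/2\rceil$-th smallest of the $G_i$. *Guarded EDiT* eliminates a worker only if it fails the anomaly test and also has $G_i>\mathrm{med}+\lambda$. This requires gathering $N$ scalars. The guarded method never rolls back.

To treat both variants together, we allow any eliminated set $F\cup F'$ of the following form:

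- $F$ consists of the workers whose norms exceed individual thresholds in $[0,\infty]$, chosen before the round.
- $F'$ is an arbitrary subset of $\{i:G_i>\mathrm{med}+\lambda\}$.

Let $\mathbb E_t$ denote expectation given the history before round $t$. Define $\rho_t$ as the largest value of $\mathbb E_t|F|/N$ over the modules. Original EDiT has $F'=\emptyset$. Guarded EDiT and EDiT without elimination have $F=\emptyset$, and hence $\rho_t=0$.

## 4 Theoretical Analysis

### 4.1 Convergence

Write

$$
\Gamma=f(\theta_0)-\inf f,\qquad \gamma=\frac{\nu}{1-\beta},\qquad
h_t=\sum_k\eta_{t,k},\qquad s_t=\sigma\Big(\sum_k\eta_{t,k}^p\Big)^{1/p}.
$$

**Theorem 1.** *For every $\kappa\in(0,\ln2)$ there are constants $c\in(0,1/2]$ and $C$, depending only on $\kappa$ and $\phi$, with the following property. Assume that:*

1. *The loss $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.*
2. *Given the history before a round, the workers' runs in that round are independent. Given also the worker's earlier steps, the noise $g^{(i)}_{t,k}-\nabla f(\theta^{(i)}_{t,k})$ has mean zero and $p$-th norm moment at most $\sigma^p$, where $1<p\le2$.*
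3. *In every round,*
$$
Lh_t\max\Big\{\sqrt B,\frac{\gamma}{1-\beta}\Big\}\le c,\qquad
\Big(\frac{s_t}{\lambda}\Big)^p\le\min\Big\{c,\frac{\kappa(1+\ln N)^p}{N}\Big\}.
$$
4. *In every round, $\rho_t\le c$ almost surely.*

*Then, for every $T$,*

$$
\sum_{t<T}\mathbb E\min\big\{h_t\|\nabla f(\theta_t)\|^2,\ \lambda\|\nabla f(\theta_t)\|\big\}
\le C\Big(\frac{\Gamma}{\gamma}+\sum_{t<T}\mathbb ER_t\Big), \tag{3}
$$

*where*

$$
R_t=\frac{L\gamma B^{1-p/2}\lambda^{2-p}s_t^p}{(1-\beta)N}
+L^2h_ts_t^2+\frac{s_t^{2p}}{\lambda^{2p-2}h_t}+\frac{\rho_t^{2-2/p}s_t^2}{h_t}.
$$

The four terms of $R_t$ come from variance, local drift, weighting bias and elimination. Assumption 4 holds automatically for guarded EDiT. All proofs are in the Appendix. In the corollaries we take $\kappa=1/2$ and $L,\Gamma,\sigma>0$.

**Corollary 1.** *Under Assumptions 1 and 2, for every $N,\tau,T$ there are constant hyperparameters $\eta,\nu,\lambda$ for which guarded EDiT satisfies*

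$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|
\le C'\left[\sqrt{\frac{L\Gamma}{T}}+\left(\frac{L\Gamma\sigma^{p/(p-1)}}{N\tau T}\right)^{\frac{p-1}{3p-2}}\right]. \tag{4}
$$

*The constant $C'$ depends only on $\phi,\beta,B$. For any rule with $\rho_t\le\rho\le c$, the bound holds after adding $C'\sigma(\rho/\tau)^{1-1/p}$. One may keep $\lambda=1$ for all $T$ if $p=2$, and for all sufficiently large $T$ if $p<2$.*

The second term of (4) dominates for large $T$, and it is optimal. Indeed, Liu and Zhou (2025, Theorem 3.3) prove the following under the same smoothness and noise conditions. For small $\varepsilon$, every zero-respecting method needs $\Omega(L\Gamma\sigma^{p/(p-1)}\varepsilon^{-(3p-2)/(p-1)})$ stochastic gradients in the worst case to reach $\mathbb E\|\nabla f\|\le\varepsilon$. A method is zero-respecting if it moves only in coordinates where it has seen a nonzero gradient entry, as EDiT does.

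For $p<2$, this term improves the once-per-round rate of Yang et al. (2022) by a factor $\tau^{1/(3p-2)}$. The next result returns to the setting of Cheng et al., with no condition on $\eta$, $\nu$ or $\rho_t$.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $p=2$, and let $\|g^{(i)}_{t,k}\|_\infty\le G_\infty$. Take $\lambda=1$, $\beta=0$ and $\eta_{t,k}=\eta/\sqrt{t\tau+k+1}$, with any $\eta,\nu>0$. Then, as $T\to\infty$,*

$$
\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2
\le C\,\frac{L\nu\eta\sigma^2}{N}\frac{\ln T}{\sqrt{\tau T}}+O(T^{-1/2})
+CnG_\infty^2\frac{\sum_{t<T}h_t\mathbb E\rho_t}{\sum_{t<T}h_t},
$$

*where $C$ depends only on $\phi$. The last term vanishes for guarded EDiT.*

We have made two hypotheses explicit. The Lipschitz gradient is already used in the proof of Cheng et al. Independence between workers is needed for any speedup in $N$.

### 4.2 Anomaly Elimination

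**Theorem 2.** *Consider original EDiT with any hyperparameters, and with inner rates that are constant or equal to $\eta/\sqrt{t\tau+k+1}$. Fix $L,\sigma>0$, $p\in(1,2]$ and $q\in(0,1/2]$. There is a one-dimensional convex problem satisfying Assumptions 1 and 2, with bounded gradients and i.i.d. additive noise, such that with probability at least $0.99$,*

$$
|f'(\theta^{(i)}_{t,k})|=\tfrac12\sigma q^{1-1/p}\qquad\text{for all }i,t,k.
$$

*The same conclusion holds for a problem with multiplicative noise on which $\rho_t\le\tau q$ always.*

The first problem meets every assumption of Theorem 1 of Cheng et al., whose bound tends to zero. That theorem therefore fails for the algorithm as specified. For $q=1/2$ the noise is even symmetric.

The second problem, with $q=\rho/\tau$, shows that the last term of $R_t$ is tight up to a constant. To see this, use constant rates and divide (3) by $Th_t$. All other terms on the right become arbitrarily small if we choose $\eta$ and $\nu$ small and then let $T\to\infty$. The remaining term is at most $C\sigma^2(\rho/\tau)^{2-2/p}$, and the left side has this order.

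### 4.3 Critical Learning Rate

**Theorem 3.** *Fix $p\in(1,2]$, $\phi$ and $\kappa>\ln2$, and let $N$ be sufficiently large. Consider guarded EDiT, or EDiT without elimination, with a constant inner rate satisfying*

$$
N\tau(\eta\sigma/\lambda)^p\ge\kappa(\ln N)^p.
$$

*For every $L,\nu>0$ and $\beta\in[0,1)$, there is a one-dimensional convex problem satisfying Assumptions 1 and 2 on which, with probability at least $0.99$,*

$$
f(\theta_t)\to\infty\qquad\text{and}\qquad |f'(\theta_t)|\ge\frac{\lambda\ln N}{\eta\tau}\quad\text{for all }t.
$$

Consequently Theorem 1 fails for every $\kappa>\ln2$. Take equality in the hypothesis of Theorem 3, with $N$ large and $L$ small, so that Assumption 3 holds for this $\kappa$. The left side of (3) then grows by at least $0.99\lambda^2\ln N/(\eta\tau)$ per round, while $R_t\le4\lambda^2/(\eta\tau)$. Thus, subject to the smoothness restriction in Assumption 3, the critical inner rate is

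$$
\eta_c=(1+o(1))\,\frac{\lambda\ln N}{\sigma}\left(\frac{\ln2}{N\tau}\right)^{1/p}\qquad(N\to\infty).
$$

The constants have a simple explanation. A worker outweighs all the others once its norm is smaller than theirs by about $\lambda\ln N$. After clipping, good and bad rounds take steps of equal length. The drift changes sign when a round contains such a worker with probability $1/2$, that is, when their expected number reaches $\ln2$.

## 5 Conclusion

We have given a convergence theory for EDiT that accounts for all three parts of its penalty. Guarded EDiT has optimal sample complexity under heavy-tailed noise. The original anomaly test has an error floor of known order, and the exponential weights have an exact asymptotic stability threshold.

Several questions remain. We do not cover inner AdamW or the asynchronous variant A-EDiT. The tuning in Corollary 1 uses the problem parameters. Finally, our analysis keeps $Lh_t$ small, so it does not show that local steps outperform mini-batching at equal communication.

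## A Appendix

### A.1 Notation

In the proofs of Theorems 1 and 3 we take $\lambda=1$. This loses no generality. Replacing $f(\theta)$ by $f(\lambda\theta)$ and $(L,\sigma,\eta_{t,k})$ by $(\lambda^2L,\lambda\sigma,\eta_{t,k}/\lambda^2)$ divides all iterates by $\lambda$ and preserves both statements.

In Sections A.2–A.4, $C$ may change from line to line and depends only on $\kappa$ and $\phi$. These sections use the following symbols.

| Symbol | Meaning |
|---|---|
| $\vartheta,\kappa'$ | constants with $\vartheta\in[1/2,1)$ and $\kappa'=\kappa/\vartheta^5<\ln2$ |
| $\ell$ | $\vartheta(1+\ln N)$, which is at least $1/2$ |
| $\Psi(u)$ | $\min\{u^2,u\}$ |
| $\chi(u)$ | $\min\{u,\phi u/(u+\epsilon_0)\}$, the clipped length of a vector of length $u$ |

The function $\chi$ is increasing and concave, and it equals the identity on $[0,1]$. Hence clipping fixes the unit ball. It is also 1-Lipschitz, because its radial and tangential derivatives $\chi'(u)$ and $\chi(u)/u$ lie in $[0,1]$.

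### A.2 Local Updates

Condition on the history before a round, drop the index $t$, and put $g=\nabla f(\theta)$. Let $\bar y_k$ be the noiseless local trajectory started at $\theta$. Write $m=\theta-\bar y_\tau$ and $\xi_i=\Delta^{(i)}-m$.

**Lemma 1.** *Under Assumptions 1–3, if $c$ is small enough, then*

$$
\|m-hg\|\le2Lh^2\|g\|,\quad
\mathbb E\|\xi_i\|^p\le(4s)^p,\quad
\|\mathbb E\xi_i\|\le4Lhs,\quad
\Pr(\|\xi_i\|>\ell)\le\frac{\kappa'}N.
$$

*Proof.* We may assume $Lh\le1/4$. Induction gives $\|\bar y_k-\theta\|\le2h\|g\|$, and the first claim follows by smoothness.

We next recall a vector form of the inequality of von Bahr and Esseen (1965). The map $\Phi(x)=\|x\|^{p-2}x$, with $\Phi(0)=0$, satisfies $\|\Phi(x)-\Phi(y)\|\le2\|x-y\|^{p-1}$. Indeed, for fixed norms the square of the left side is affine in $\langle x,y\rangle$, and the square of the right side is concave in it. So it suffices to check collinear vectors, where the claim is immediate. Integrating gives

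$$
\|x+y\|^p\le\|x\|^p+p\langle\Phi(x),y\rangle+2\|y\|^p.
$$

Let $y_k$ and $\zeta_k$ be the iterates and noises of worker $i$, and let $M_k=\sum_{j<k}\eta_j\zeta_j$. Iterating the last inequality yields

$$
\mathbb E\big[\|M_k-M_j\|^p\mid\text{first }j\text{ steps}\big]\le2s^p\qquad(j\le k). \tag{5}
$$

We have $\bar y_k-y_k=M_k+H_k$, where $H_k=\sum_{j<k}\eta_j(\nabla f(y_j)-\nabla f(\bar y_j))$. Induction in the $L^p$ norm gives $\|\bar y_k-y_k\|_{L^p}\le4s$ and $\|H_k\|_{L^p}\le4Lhs$. Since $\xi_i=M_\tau+H_\tau$, the second and third claims follow.

For the tail bound we use the stopping argument of Hoffmann-Jørgensen (1974). Put $\iota=(1-\vartheta)/3$, and let $j_*$ be the first index with $\|M_{j_*}\|>\iota\ell$. If $\|\xi_i\|>\ell$, at least one of the following holds:

- $\|\eta_k\zeta_k\|>\vartheta\ell$ for some $k$;
- $\|H_\tau\|>\iota\ell$;
- $j_*\le\tau$ and $\|M_\tau-M_{j_*}\|>\iota\ell$.

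Markov's inequality, Doob's maximal inequality and (5) therefore give

$$
\Pr(\|\xi_i\|>\ell)\le\frac{s^p}{(\vartheta\ell)^p}+\frac{(4Lhs)^p}{(\iota\ell)^p}+\Big(\frac{2s^p}{(\iota\ell)^p}\Big)^2
\le\frac{s^p}{\ell^p}\big(\vartheta^{-2}+Cc\big).
$$

Finally, $s^p/\ell^p\le\kappa/(N\vartheta^2)$, and $\vartheta^{-2}+Cc\le\vartheta^{-3}$ for small $c$. ∎

### A.3 Synchronization of One Module

**Lemma 2.** *There are $c_0,c_1>0$, depending only on $\kappa$ and $\phi$, with the following property. Let $\Delta_i=m+\xi_i$, where $m$ and the thresholds defining $F$ are deterministic and the $\xi_i$ are independent. Put*

$$
u=\|m\|,\quad v=\frac1N\sum_i\mathbb E\|\xi_i\|^p,\quad \rho=\frac{\mathbb E|F|}{N},\quad
\mathcal E=\Big\|\frac1N\sum_i\mathbb E\xi_i\Big\|+v+\rho^{1-1/p}v^{1/p}.
$$

*Suppose that $\rho\le c_0$, that $v\le\min\{c_0,16(1+\ln N)^2/N\}$, and that $\Pr(\|\xi_i\|>\ell)\le\kappa'/N$ for all $i$. Then*

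$$
\begin{aligned}
\langle m,\mathbb ED\rangle&\ge c_1\Psi(u)-C\mathcal E^2,\\
\|\mathbb ED\|&\le C(\min\{u,1\}+\mathcal E),\\
\mathbb E\|D\|^2&\le C\big(\Psi(u)+\mathcal E^2+v/N\big).
\end{aligned}
$$

*Proof.* Let $z_i=\min\{\|\xi_i\|,1\}$ and $\omega_i=\mathbf 1_{i\in A}\,e^{u-G_i}$. Define

$$
\bar z=\frac1N\sum_i z_i,\quad Q=\frac1N\sum_i z_i^2,\quad r=\frac{|F|}N,\quad
P=\frac1N\sum_{i\in F}z_i,\quad Z=\frac1N\sum_i\omega_i.
$$

Note that $\bar z^2\le Q$ and $\mathbb EQ\le v$. The event $\mathcal G=\{Q\le1/16,\ r\le1/2\}$ satisfies $\Pr(\mathcal G^c)\le16v+2\rho$.

On $\mathcal G$, at most $N/4$ workers have $z_i>1/2$. Hence $\mathrm{med}\ge u-1/2$, and every $i\in F'$ has $z_i>1/2$. At least $N/4$ workers are thus kept and have $\|\xi_i\|\le1/2$. It follows that

$$
Z\ge\frac{e^{-1/2}}4\ge\frac17,\qquad Y-m=\frac1{NZ}\sum_i\omega_i\xi_i\qquad\text{on }\mathcal G. \tag{6}
$$

**Case 1: $u\le1/2$.** Set

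$$
\tilde\xi_i=\xi_i\mathbf 1_{\|\xi_i\|\le1},\qquad \tilde\xi=\frac1N\sum_i\tilde\xi_i,\qquad
W=\max_i z_i\mathbf 1_{|F\setminus\{i\}|>N/2}.
$$

We claim that on every outcome,

$$
\|D-m-\tilde\xi\|\le2ur+C(Q+P+r\bar z+W). \tag{7}
$$

If $Q>1/16$, the left side is at most $\phi+2\le CQ$.

If $r>1/2$, then $\|\tilde\xi\|\le2r\bar z$. When $A=\emptyset$, we have $\|D-m\|=u\le2ur$. Otherwise, since clipping fixes $m$ and is 1-Lipschitz,

$$
\|D-m\|\le\min\Big\{\max_{i\in A}\|\xi_i\|,\ \phi+1\Big\}\le(\phi+1)W.
$$

It remains to prove (7) on $\mathcal G$. There, every $i$ satisfies

$$
|\omega_i-1|\le2z_i+\mathbf 1_{i\in F},\qquad
\|\omega_i\xi_i\|\le2z_i,\qquad
\|\omega_i\xi_i-\tilde\xi_i\|\le2z_i^2+z_i\mathbf 1_{i\in F}.
$$

For $i\in A$, the first two bounds follow from $|u-G_i|\le\|\xi_i\|$ and $u-G_i\le\min\{1/2,\,1-\|\xi_i\|\}$. For $i\notin A$, use $\omega_i=0$ and the fact that $z_i>1/2$ on $F'$. The third bound follows from the first if $\|\xi_i\|\le1$, and from the second otherwise.

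By (6), we obtain $\|Y-m\|\le14\bar z$ and

$$
\|Y-m-\tilde\xi\|\le14\bar z(2\bar z+r)+2Q+P.
$$

Clipping changes $Y$ only if $\|Y\|>1$. In that case $\|Y-m\|>1/2$, so

$$
\|D-Y\|\le\|Y\|\le2\|Y-m\|\le4\|Y-m\|^2\le CQ.
$$

This proves (7).

We now take moments. By Hölder's inequality, $\mathbb EP$ and $\mathbb E(r\bar z)$ are at most $\rho^{1-1/p}v^{1/p}$. By independence, each of $Q,P,\bar z,\tilde\xi$ has variance at most $v/N$, and $\mathbb Er^2\le\rho^2+1/N$. Since $r\bar z\le r\,\mathbb E\bar z+|\bar z-\mathbb E\bar z|$ and $\mathbb E\bar z\le v^{1/p}$,

$$
\mathbb E(r\bar z)^2\le2\rho^2v^{2/p}+4v/N.
$$

To bound $W$, put $j=\lfloor N/2\rfloor+1$. The event $|F\setminus\{i\}|\ge j$ is independent of $z_i$. Its probability is at most $(N\rho)^j/j!\le(6\rho)^j$. For $c_0\le1/12$, bounding the maximum by a sum gives

$$
\mathbb EW\le Nv^{1/p}(6\rho)^j\le C\rho v^{1/p},\qquad
\mathbb EW^2\le Nv(6\rho)^j\le Cv/N.
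$$

Finally, $\|\mathbb E\tilde\xi\|\le\mathcal E$, because $\|\xi_i-\tilde\xi_i\|\le\|\xi_i\|^p$. Substituting these estimates into (7) gives

$$
\|\mathbb ED-m\|\le2\rho u+C\mathcal E,\qquad \mathbb E\|D\|^2\le C(u^2+\mathcal E^2+v/N).
$$

Young's inequality now gives $\langle m,\mathbb ED\rangle\ge u^2/2-C\mathcal E^2$. All three conclusions follow.

**Case 2: $u>1/2$.** The last two conclusions follow from $\|D\|\le\phi$. For the first, let $\mathcal B$ be the event $\{\max_i\|\xi_i\|>\ell\}$ if $u>\ell$, and the empty event otherwise.

We always have $\omega_i\le e^{\min\{u,\|\xi_i\|\}}$. Outside $\mathcal B$, this gives $\omega_i\|\xi_i\|\le3z_i+e^\ell\|\xi_i\|^p$. On $\mathcal G\setminus\mathcal B$ we use (6) and $\langle m/u,D\rangle\ge\chi(u)-\|Y-m\|$. Elsewhere we use $\langle m/u,D\rangle\ge-\phi$. Therefore

$$
\langle m/u,\mathbb ED\rangle\ge
\big[(1-\Pr\mathcal B)\chi(u)-\phi\Pr\mathcal B\big]
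-\big[2\phi(16v+2\rho)+21v^{1/p}+7e^\ell v\big]. \tag{8}
$$

The second bracket tends to zero with $c_0$, uniformly in $N$ and $p$. Indeed, $v^{1/p}\le\sqrt{c_0}$, $\vartheta<1$, and

$$
e^\ell v\le eN^\vartheta\min\{c_0,\,16(1+\ln N)^2/N\}.
$$

For the first bracket, independence gives $1-\Pr\mathcal B\ge(1-\kappa'/N)^N$. As $N\to\infty$, this bound tends to $e^{-\kappa'}>1/2$, and $\chi(\ell)\ge\phi\ell/(\ell+\phi)\to\phi$. Hence there are $N_0$ and $a>0$, depending only on $\kappa$ and $\phi$, such that the first bracket is at least $a$ whenever $N\ge N_0$ and $u>\ell$.

In all remaining cases, either $\mathcal B$ is empty or $\Pr\mathcal B\le Nv/\ell^p\le4N_0c_0$. Since $\chi(u)\ge1/2$, the first bracket is then at least $1/4$ for small $c_0$.

Thus, for small $c_0$, the right side of (8) is at least a positive constant $c_1\le1/2$. This gives $\langle m,\mathbb ED\rangle\ge c_1u\ge c_1\Psi(u)$. ∎

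### A.4 Proof of Theorem 1

**One round.** Condition on the history and use the notation of Section A.2. For small $c$, Lemma 1 shows that Lemma 2 applies to each module $l$. Denote its quantities by $u_l,v_l,\mathcal E_l$.

The triangle inequality for the $(2/p)$-norm on $\mathbb R^B$ gives

$$
\Big(\sum_l v_l^{2/p}\Big)^{p/2}\le\frac1N\sum_i\mathbb E_t\|\xi_i\|^p\le(4s)^p.
$$

Together with Hölder's inequality and Lemma 1, this yields

$$
\sum_lv_l\le CB^{1-p/2}s^p,\qquad
\mathcal E^2:=\sum_l\mathcal E_l^2\le C\big(L^2h^2s^2+s^{2p}+\rho_t^{2-2/p}s^2\big)\le C.
$$

Let $u=\|m\|$ and $U=\sum_l\Psi(u_l)$. Lemma 1 gives $u\ge h\|g\|/2$ and $\|m-hg\|\le4Lhu$. Since $\Psi(u_l)\ge u_l^2/\max\{1,u\}$,

$$
U\ge\Psi(u)\ge\Psi(h\|g\|)/4.
$$

Let $D_t$ be the concatenation of the module updates. The second conclusion of Lemma 2 gives

$$
|\langle m-hg,\mathbb E_tD_t\rangle|
\le CLhu\big(\min\{u,\sqrt B\}+\mathcal E\big)
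\le CLh\sqrt B\,(U+\mathcal E^2).
$$

Here we used $u\mathcal E\le u^2+\mathcal E^2$ for $u\le1$, and $u\mathcal E\le Cu$ for $u>1$. For small $c$, the other two conclusions now give

$$
h\langle g,\mathbb E_tD_t\rangle\ge\frac{c_1}2U-C\mathcal E^2,\qquad
\mathbb E_t\|D_t\|^2\le C\Big(U+\mathcal E^2+\frac{B^{1-p/2}s^p}N\Big).
$$

Since $L\gamma h/(1-\beta)\le c$, decreasing $c$ once more yields, with $c_2=c_1/16$,

$$
\langle\nabla f(\theta_t),\mathbb E_tD_t\rangle-\frac{2L\gamma}{1-\beta}\mathbb E_t\|D_t\|^2
\ge c_2\frac{\Psi(h_t\|\nabla f(\theta_t)\|)}{h_t}-CR_t. \tag{9}
$$

**Telescoping.** Define the auxiliary sequence $x_t=\theta_t-\gamma\beta^2b_t$. Direct substitution gives $x_{t+1}=x_t-\gamma D_t$, also in modules that are rolled back. By smoothness,

$$
f(x_{t+1})\le f(x_t)-\gamma\langle\nabla f(\theta_t),D_t\rangle
+L\gamma^2\Big(\beta^2\|b_t\|\|D_t\|+\tfrac12\|D_t\|^2\Big). \tag{10}
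$$

All terms are integrable, since $\|D_t\|\le\sqrt B\phi$.

We always have $|F'|\le N/2$. A rollback therefore requires $|F|\ge N/2$, which has conditional probability at most $2\rho_t\le1/2$. Using $\|\beta b+D\|^2\le\beta\|b\|^2+\|D\|^2/(1-\beta)$ in each updated module, we get

$$
\mathbb E_t\|b_{t+1}\|^2\le\frac{1+\beta}2\|b_t\|^2+\frac{\mathbb E_t\|D_t\|^2}{1-\beta}.
$$

Hence $\sum_{t<T}\mathbb E\|b_t\|^2\le2(1-\beta)^{-2}\sum_{t<T}\mathbb E\|D_t\|^2$. Summing (10), and using Cauchy–Schwarz and $\sqrt2+1/2<2$, gives

$$
\sum_{t<T}\mathbb E\Big[\langle\nabla f(\theta_t),D_t\rangle-\frac{2L\gamma}{1-\beta}\|D_t\|^2\Big]\le\frac\Gamma\gamma.
$$

Combining this with (9) proves (3). ∎

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Put $h=\eta\tau$, $S=\sigma\tau^{1/p-1}$ and $\Lambda=\lambda/h$. Let $X=\|\nabla f(\theta_t)\|$ for a uniformly random $t<T$. Dividing (3) by $Th$ gives

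$$
\mathbb E\min\{X^2,\Lambda X\}\le C'\Big(\frac{\Gamma}{\gamma hT}+\frac{L\gamma h\Lambda^{2-p}S^p}N+L^2h^2S^2+\frac{S^{2p}}{\Lambda^{2p-2}}+\rho^{2-2/p}S^2\Big). \tag{11}
$$

Let $\varepsilon$ be the bracket in (4), and let $c'=c\min\{1-\beta,B^{-1/2}\}$. Choose

$$
K=\max\{N,(S/\varepsilon)^{p/(p-1)}\},\quad
\Lambda=\frac{\varepsilon K}{c'},\quad
h\le\frac{\min\{c',\varepsilon/S\}}L,\quad
\gamma=\frac{c'N}{LKh}.
$$

Then $S^p\le\varepsilon^pK^{p-1}$ and $(S/\Lambda)^p\le c'/N$, so Assumption 3 holds. The definition of $\varepsilon$ gives $L\Gamma K/(NT)\le\varepsilon^2$ for both possible values of $K$. Each of the first four terms in (11) is therefore $O(\varepsilon^2)$.

Let $\mathcal M$ denote the left side of (11). Splitting according to whether $X\le\Lambda$ gives $\mathbb EX\le\sqrt{\mathcal M}+\mathcal M/\Lambda$. Since $\Lambda\ge\max\{\varepsilon,S\}$, we conclude that $\mathbb EX=O(\varepsilon+\rho^{1-1/p}S)$.

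Keeping $\lambda=1$ means taking $h=1/\Lambda$. If $p=2$, increasing $\Lambda$ increases no term of (11), so we can increase it until $h$ is small enough. If $p<2$ and $T\to\infty$, then $1/\Lambda=O(\varepsilon^{1/(p-1)})=o(\varepsilon)$. The condition on $h$ then holds for all large $T$. ∎

*Proof of Corollary 2.* Put $G=\sqrt nG_\infty$. We may assume $\sigma\le G$. We have $h_t=\Theta(t^{-1/2})$ and $s_t^2\le\sigma^2\eta^2/t$ for $t\ge1$. So there is a deterministic $t_0\ge1$ from which on Assumption 3 holds and $h_tG\le1$. For $t\ge t_0$, the first term on the right of (9) equals $c_2h_t\|\nabla f(\theta_t)\|^2$.

If $\rho_t\le c$, then (9) applies, and the last term of $R_t$ is at most $\rho_th_tG^2$. Suppose instead that $\rho_t>c$. Every coordinate of $D_t$ is at most $h_tG_\infty$ in absolute value, so the left side of (9) is at least $-2h_tG^2$. In both cases, (9) holds with the last term of $R_t$ replaced by $\rho_th_tG^2$, after enlarging $C$.

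Now sum (10) from $t_0$ to $T-1$, with $\beta=0$ and $x_t=\theta_t$. The value $f(\theta_{t_0})$ is bounded deterministically. The variance terms sum to at most $L\nu\sigma^2\eta^2(1+\ln T)/N$. The drift and weighting terms are $O(t^{-3/2})$, so their sum is bounded. Finally, divide by $\sum_{t_0\le t<T}h_t$. For large $T$, this sum is at least $\eta\sqrt{\tau T}$ and at least $\frac12\sum_{t<T}h_t$. ∎

### A.6 Proof of Theorem 2

Put $a=\frac12\sigma q^{1-1/p}$. Let $f$ be the Huber function given by

$$
f(0)=0,\qquad f'(\theta)=\max\{-a,\min\{a,L\theta\}\}. \tag{12}
$$

Each gradient query draws an independent $X\sim\mathrm{Bernoulli}(q)$. The additive oracle returns $f'(\theta)+a(X/q-1)$, and the multiplicative oracle returns $f'(\theta)X/q$. Both are bounded and unbiased, with $p$-th noise moment at most $2a^pq^{1-p}\le\sigma^p$. A zero pseudo gradient is never eliminated, so the multiplicative oracle has $\rho_t\le\tau q$.

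On the branch $\theta\ge a/L$, both oracles return $aX/q$. We first study the process in which this formula is used on the whole line. We show that, almost surely, it accepts only finitely many nonzero pseudo gradients.

Fix a worker, write $G_t$ for its norm in round $t$, and put $w_t=\eta_{t,\tau-1}^2$. Both schedules satisfy $w_{t+j}\ge w_t/(j+1)$. There is also a constant $K_1$ such that either $G_t=0$ or $w_t/K_1\le G_t^2\le K_1w_t$.

Let $V_t=\mu_t^2+\hat\sigma_t^2$. In an accepted round, (2) gives

$$
V_{t+1}=(1-\alpha)V_t+\alpha G_t^2-\alpha^2(1-\alpha)(G_t-\mu_t)^2\le(1-\alpha)V_t+\alpha G_t^2. \tag{13}
$$

In a rejected round, $V_{t+1}=V_t\le(1+\delta^{-2})G_t^2$. Thus in every round

$$
V_{t+1}\le(1-\alpha)V_t+\alpha(1+\delta^{-2})K_1w_t.
$$

Unrolling this recursion and using $w_j\le(t-j+1)w_t$ gives $V_t\le K_2w_t$ for a deterministic constant $K_2$.

The indicators $I_t=\mathbf 1_{G_t=0}$ are i.i.d. with mean $(1-q)^\tau>0$. Let $E_t$ be the event that every $j\ge0$ with $I_{t+j}=0$ satisfies

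$$
(j+1)(1-\alpha)^{I_t+\dots+I_{t+j-1}}<\frac1{(1+\delta^2)K_1K_2}. \tag{14}
$$

We claim that $\Pr(E_0)>0$. By the strong law of large numbers, the supremum of the left side over all $j$ is almost surely finite. It is therefore at most some constant $K_3$ with positive probability. Prefix such a sequence by $k$ ones. For every $j\ge k$, the left side is then at most $(k+1)(1-\alpha)^kK_3$, which satisfies (14) for large $k$. Indices $j<k$ impose no condition. This proves the claim.

The events $E_t$ are shifts of $E_0$. By the ergodic theorem, almost surely $E_t$ occurs for some $t$ after the warmup.

On this event, every nonzero pseudo gradient from round $t$ on is rejected. Indeed, suppose this holds before round $t+j$, and let $G_{t+j}\ne0$. By (13), each intervening zero multiplied $V$ by at most $1-\alpha$, and each rejection left it unchanged. Hence (14) gives

$$
(\mu_{t+j}+\delta\hat\sigma_{t+j})^2\le(1+\delta^2)V_{t+j}<\frac{w_t}{K_1(j+1)}\le G_{t+j}^2,
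$$

which completes the induction.

Applying this to all $N$ workers shows that $D_t=0$ eventually, so $x_t$ is eventually constant. The differences $\theta_t-x_t$ and $\theta^{(i)}_{t,k}-\theta_t$ are uniformly bounded. Thus $\sup_{i,t,k}|\theta^{(i)}_{t,k}-\theta_0|$ is almost surely finite, and its law does not depend on $\theta_0$.

Choose $\theta_0$ so large that all iterates stay above $a/L$ with probability at least $0.99$. On that event the process coincides with EDiT on (12), and every true gradient equals $a$. ∎

### A.7 Proof of Theorem 3

Fix $\kappa_1\in(\ln2,\kappa)$ and set

$$
w=\sqrt{\ln N},\qquad q=\frac{\kappa_1}{N\tau},\qquad
d=\frac{\ln N+3w}\eta,\qquad a=\frac{\ln N+2w}{\eta\tau}-dq.
$$

For large $N$ we have $a\ge\ln N/(\eta\tau)$. Use the loss (12) with this $a$, and the additive noise $d(q-X)$ with $X\sim\mathrm{Bernoulli}(q)$. For large $N$, its $p$-th moment is at most

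$$
d^p(q+q^p)=(1+o(1))\frac{\kappa_1(\ln N)^p}{\eta^pN\tau}\le\sigma^p.
$$

Here and below, $o(1)$ refers to $N\to\infty$ and is uniform in $\tau$ and $\eta$.

As before, first extend the branch of slope $a$ to the whole line. A worker that draws $X=1$ exactly $j$ times in a round has pseudo gradient

$$
\ln N+2w-j(\ln N+3w).
$$

Each worker has $j=1$ with probability at least $(\kappa_1/N)(1-\kappa_1/N)$. The event $\mathcal H_t$ that some worker has $j=1$ in round $t$ therefore has probability at least $1-e^{-\kappa_1}-o(1)$.

Such a worker sends $-w$. This is the smallest possible norm, so the worker is kept. The workers with $j=0$ then have total weight at most $Ne^{-\ln N-2w}/e^{-w}=e^{-w}$, and all other workers send at most $-w$. On $\mathcal H_t$, for large $N$,

$$
Y\le-w+e^{-w}(\ln N+3w)\le-w/2.
$$

Define $D_t'=-\chi(w/2)$ on $\mathcal H_t$, and $D_t'=\phi$ otherwise. Then $D_t\le D_t'$, the variables $D'_t$ are i.i.d., and

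$$
\mathbb ED_t'\le\phi\,(2e^{-\kappa_1}-1)+o(1)<0.
$$

Since $x_t\ge\theta_0-\gamma\sum_{j<t}D_j'$, the strong law shows that $x_t\to+\infty$ almost surely. In particular, $x_t-\theta_0$ is almost surely bounded below, and its law does not depend on $\theta_0$. All synchronized and local iterates of round $t$ lie within a fixed distance of $x_t$.

For sufficiently large $\theta_0$, the whole run therefore stays above $a/L$ with probability at least $0.99$. On that event it coincides with EDiT on (12). Hence $f'(\theta_t)=a$ for all $t$, and $f(\theta_t)\to\infty$. ∎
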